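# Identifiability Thresholds for Generators in Credit Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-annual default probabilities are often computed from a Markov generator fitted to an annual transition probability matrix (TPM). This presupposes that the TPM determines the generator. The standard guarantee, due to Cuthbert (1972), is that all diagonal entries exceed $1/2$. Smith and dos Reis quote this condition and regard it as crude. We study how far the constant can be lowered when the number of states is finite but arbitrary.

We prove that $1/2$ can be replaced by $2/5$, although the exit rates are unbounded in this range. It cannot be replaced by any number below
$$\tfrac13\big(1+e^{-5\pi/\sqrt3}\big)=0.33337\ldots,$$
even for rating chains with an absorbing default state. The annual threshold lies between these two values. When the chain is observed $n$ times a year and $n$ exceeds an absolute constant, which we do not compute, we determine the threshold for the annual diagonal exactly. It is attained by a three-state cycle.

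## 1 Introduction

Rating agencies report migrations over one year, whereas risk charges require default probabilities over days or months. A common solution is to fit a continuous time Markov chain (CTMC) with generator $Q$ and to use $e^{tQ}$ at the shorter horizon. Smith and dos Reis [SdR17] analyse the EM algorithm of [BS05] for this task and derive confidence intervals from the Hessian of the likelihood.

Two requirements underlie their error analysis. Consistency needs the generator to be *identifiable*, and asymptotic normality needs a nonsingular information matrix [KW13, KW14]. For the first, [SdR17, Section 2.2] quotes the sufficient condition $\min_x(e^Q)_{xx}>1/2$ and calls it "very crude". The condition goes back to [Cut72], and $1/2$ is still the constant in the recent account [BaS23, Theorem 2.14]. We know of no earlier improvement valid in all dimensions. Rating matrices can violate it: in the TPM of [SdR17, Section 4.2], rating $C$ is retained with probability $0.4544$.

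**The question.** What is the smallest lower bound on the annual retention probabilities that guarantees identifiability, whatever the number of ratings?

There is a natural obstacle at $1/2$. The symmetric two-state chain with rate $b$ has retention probability $(1+e^{-2b})/2$. A lower bound of $1/2$ or less therefore controls neither the exit rates nor the inverse of the TPM. We show that it still controls the irreversible part of the generator.

**Contributions.** Let $g_n$ be the threshold for the annual diagonal when the chain is observed $n$ times a year (Definition 2.1).

1. We prove $g_1\le 2/5$. A stochastic matrix of any size with all diagonal entries above $2/5$ has at most one generator, and the only candidate is its principal logarithm.

2. For all sufficiently large $n$ we prove
$$
g_n=\begin{cases}\frac13\big(1+2e^{-\sqrt3\,n\pi}\big),& n\text{ even},\\[3pt] \frac13\big(1+e^{-\sqrt3\,(n+2/3)\pi}\big),& n\text{ odd}.\end{cases}\tag{1.1}
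$$

3. For every $n$, the right side of (1.1) is a lower bound for $g_n$, and it is the exact threshold for three ratings plus default. Below it, we construct pairs of rating generators with identical observed TPMs whose default probabilities differ by an unbounded factor as the horizon shrinks.

Section 2 contains the main theorems and their proofs, with the lemmas proved in Appendix A. Section 3 compares them with known criteria. Section 4 gives the credit risk examples and the consequences for estimation.

## 2 The Identifiability Threshold

**Notation and conventions.** The state space is $\{1,\dots,h\}$. A *generator* $Q=(q_{xy})$ has nonnegative off-diagonal entries and zero row sums. We write
$$P(t)=e^{tQ},\qquad P=P(1),\qquad g(Q)=\min_xP_{xx}.$$
We use the following fact [Hig08, Theorem 1.31]. A matrix with no eigenvalue in $(-\infty,0]$ has exactly one logarithm with spectrum in the strip $|\operatorname{Im}\lambda|<\pi$. This is the principal logarithm, denoted $\operatorname{Log}$.

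### 2.1 Main Results

**Definition 2.1.** For an integer $n\ge1$, let $g_n$ be the supremum of $g(Q)$ over all $h$ and all pairs of generators $Q\ne Q'$ on $h$ states with $e^{Q/n}=e^{Q'/n}$.

Such a pair has $g(Q)=g(Q')$. For $\theta>0$ define
$$\gamma(\theta)=\max_{t\ge\theta}\ \tfrac13\big(1+2e^{-\sqrt3\,t}\cos t\big).$$
This function is continuous, nonincreasing and larger than $1/3$. The local maxima of $e^{-\sqrt3t}\cos t$ lie at $t\equiv5\pi/3 \pmod{2\pi}$, so $\gamma(n\pi)$ equals the right side of (1.1).

To see where $\gamma$ comes from, let $R$ be the $3\times3$ cyclic permutation matrix. For $t>0$ and $|\alpha|\le1$ put
$$G_{t,\alpha}=\frac{2t}{\sqrt3}\Big(\frac{1+\alpha}{2}R+\frac{1-\alpha}{2}R^2-I\Big).\tag{2.1}$$
These generators share the Fourier eigenvectors and have eigenvalues $0$ and $-\sqrt3t\pm\mathrm i\alpha t$. Hence
$$g(G_{t,1})=\tfrac13\big(1+2e^{-\sqrt3t}\cos t\big).$$

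**Theorem 2.2.** Let $Q$ be a generator on any finite state space. If $g(Q)>2/5$, then every eigenvalue $\lambda$ of $Q$ satisfies $|\operatorname{Im}\lambda|<\pi$. In particular $Q=\operatorname{Log}P$.

**Theorem 2.3.** There is an absolute constant $\theta_0$ with the following property. If $\theta\ge\theta_0$ and a generator $Q$ on any finite state space has an eigenvalue with $|\operatorname{Im}\lambda|\ge\theta$, then $g(Q)\le\gamma(\theta)$. The bound is attained by one of the matrices $G_{t,1}$.

For three states no restriction on $\theta$ is needed, by the following form of Runnenberg's inequality [Run62].

**Lemma 2.4.** Let $M$ be a real $3\times3$ matrix with nonnegative off-diagonal entries and nonpositive row sums. Every nonreal eigenvalue $\mu$ satisfies $\operatorname{Re}\mu\le-\sqrt3|\operatorname{Im}\mu|$, and
$$\operatorname{tr}e^M\le1+2\operatorname{Re}e^\mu\le3\gamma(|\operatorname{Im}\mu|).$$

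**Corollary 2.5.** For every $n$ we have $\gamma(n\pi)\le g_n\le2/5$. If $n\pi\ge\theta_0$, then $g_n=\gamma(n\pi)$. If Definition 2.1 is restricted to $h=4$ with state $4$ absorbing, the supremum is $\gamma(n\pi)$ for every $n$.

*Proof.* Suppose $Q\neq Q'$ and $e^{Q/n}=e^{Q'/n}$. By uniqueness of the principal logarithm, one of the two generators has an eigenvalue with $|\operatorname{Im}\lambda|\ge n\pi$. The three upper bounds follow from Theorem 2.2, Theorem 2.3 and Lemma 2.4, respectively.

For the lower bound, let $t\ge n\pi$ attain the maximum defining $\gamma(n\pi)$. Take $Q=G_{t,1}$ and $Q'=G_{t,\,1-2\pi n/t}$. For $h=4$, add an isolated absorbing state. ∎

### 2.2 The Circulation Rate

Let $Q$ be irreducible, with a positive invariant measure $m$ that need not have total mass one. Inner products, norms and adjoints refer to $\ell^2(m)$. The adjoint $Q^*$ is the generator with rates $q^*_{xy}=m_yq_{yx}/m_x$. The stochastic matrices $P(t)$ and $P(t)^*$ have the same diagonal.

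We use the classical splitting into a reversible part and a circulation (see [JQQ04]). Write $Q=S+C$, where $S$ and $C$ are the generators with off-diagonal entries
$$s_{xy}=\min(q_{xy},q^*_{xy}),\qquad c_{xy}=q_{xy}-s_{xy}.$$
Then $S=S^*$, and $m$ is invariant for both $S$ and $C$. Moreover,
$$c_{xy}c_{yx}=0\quad(x\ne y),\qquad \nu_x:=\sum_{y\ne x}c_{xy}=\frac1{m_x}\sum_{y\ne x}m_yc_{yx}.\tag{2.2}$$
We call $\nu=\max_x\nu_x$ the *circulation rate*. If $\nu>0$, then $U=I+C/\nu$ is stochastic and preserves $m$, so it is a contraction.

For complex $f$, (2.2) gives
$$|\operatorname{Im}\langle Qf,f\rangle|\le\sum_{x\ne y}m_xc_{xy}|f_x||f_y|\le\sum_xm_x\nu_x|f_x|^2.\tag{2.3}$$
Thus every eigenvalue of $Q$ satisfies $|\operatorname{Im}\lambda|\le\nu$.

Finally, put $\phi_{xy}=m_xq_{xy}+m_yq_{yx}$ and define
$$\mathcal D(f)=-2\operatorname{Re}\langle Qf,f\rangle=\sum_{\{x,y\}}\phi_{xy}|f_x-f_y|^2,$$
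where the sum is over unordered pairs. Both $f_t=P(t)f$ and $f_t=P(t)^*f$ satisfy
$$\frac{d}{dt}\|f_t\|^2=-\mathcal D(f_t).\tag{2.4}$$

### 2.3 Annual Observations

Assume $\nu>0$. In this subsection we measure time in units of $1/\nu$. Put $A=Q/\nu$ and $p_{xy}(t)=(e^{tA})_{xy}$, and define the energy of state $x$ by
$$E_x(t)=\frac{\|e^{tA}\mathbf 1_x\|^2+\|e^{tA^*}\mathbf 1_x\|^2}{2m_x}.$$
It is nonincreasing and $E_x(0)=1$. Return probabilities need not be monotone, but at short times they stay close to the energy, however large $S$ is.

**Lemma 2.6.** For all $x$ and $s\ge0$,
$$0\le E_x(s)-p_{xx}(2s)\le(1-e^{-s})\int_0^se^{-(s-r)}E_x(r)\,dr .$$

Now fix a state $i$ with $\nu_i=\nu$ and normalise $m_i=1$. Write
$$u_t=e^{tA}\mathbf 1_i,\qquad v_t=e^{tA^*}\mathbf 1_i,\qquad\Phi(t)=E_i(t)-\tfrac13,\qquad\delta(t)=p_{ii}(t)-\tfrac13 .$$
The circulation enters and leaves $i$ through two disjoint sets of states, each of mass at least one. This forces energy to dissipate, as the next lemma shows. We write $\delta_-=\max(-\delta,0)$.

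**Lemma 2.7.** If $\delta(t)\ge0$, then $-\Phi'(t)\ge\frac92\delta(t)^2$. Moreover, at any time $t$ at which
$$u_t(x)\le\tfrac23\quad\text{and}\quad v_t(x)\le\tfrac23\qquad\text{for all }x\ne i,\tag{2.5}$$
we have
$$-\Phi'\ge\Phi+3\delta^2\ge4\Phi-\tfrac23\qquad\text{if }\delta\ge0,\tag{2.6}$$
$$-\Phi'\ge\Phi-\sqrt{8\Phi}\;\delta_-\qquad\text{if }\Phi\ge0.\tag{2.7}$$

*Proof of Theorem 2.2.* It suffices to show that an irreducible generator with $g(Q)\ge2/5$ has $\nu<\pi$. Indeed, let $Q$ be any generator with $g(Q)>2/5$, and choose $c>1$ with $g(cQ)>2/5$. Approximating $cQ$ by irreducible generators and using (2.3) then gives $|\operatorname{Im}\lambda|\le\pi/c$ for all eigenvalues of $Q$.

Suppose therefore that $Q$ is irreducible, $g(Q)\ge2/5$ and $\nu\ge\pi$. Lemma 2.6 gives $E_x(\nu/2)\ge P_{xx}$. By monotonicity,
$$E_x(t)\ge\tfrac25\ \text{ for all }x,\qquad \Phi(t)\ge\tfrac1{15},\qquad 0\le t\le\tfrac32 .\tag{2.8}$$
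We derive a contradiction in five steps. All decimals are rounded in the safe direction.

*Step 1: $p_{xx}(t)\ge1/3$ for all $x$ and all $t\le t_0:=0.675$.*

Suppose $p_{xx}(t)<1/3$ for such a $t$. Since $p_{xx}(t)\ge p_{xx}(t/2)^2$, Lemma 2.6 gives
$$E_x(t/4)\le3^{-1/2}+(1-e^{-t_0/4})^2<0.603 .$$
Apply Lemma 2.6 again, with $s=t/2$. At least half of the weight $e^{-(s-r)}dr$ lies on $[s/2,s]$, so the weighted mean of $E_x$ is below $0.802$. Also $(1-e^{-t_0/2})^2<0.0821$. Hence
$$p_{xx}(t)\ge0.4-0.802\cdot0.0821>\tfrac13,$$
a contradiction.

*Step 2: (2.5) holds for all $t\ge0$.*

For $x\ne i$, both $u_t(x)$ and $v_t(x)$ are at most $1-p_{xx}(t)$. So (2.5) holds on $[0,t_0]$ by Step 1.

Suppose that $p_{ii}>2/3$ throughout $[0,t_0]$, so that $\delta>1/3$ there. We start from $\Phi(0)=2/3$ and use three bounds from Lemma 2.7 in turn.

- The bound $-\Phi'\ge4\Phi-\frac23$ gives $\Phi\le\frac13$ after time $\frac14\log3$.
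- The bound $-\Phi'\ge\Phi+\frac13$ gives $\Phi\le\frac16$ after a further time $\log\frac43$.
- The bound $-\Phi'\ge\frac12$ gives $\Phi\le\frac19$ after a further time $\frac19$.

The total time is below $0.674<t_0$. At that time $p_{ii}^2\le E_i\le4/9$, a contradiction.

Thus $p_{ii}(\tau)\le2/3$ for some $\tau\le t_0$. All coordinates of $u_\tau$ and $v_\tau$ are then at most $2/3$. Stochastic matrices preserve this bound, so it holds at all later times.

*Step 3: $\delta\ge0$ on $[0,1]$.*

If $\delta\ge0$ on $[0,s]$, then (2.6) gives
$$\Phi(r)\le\tfrac16+\tfrac12e^{-4r},\qquad 0\le r\le s.\tag{2.9}$$
Inserting this in Lemma 2.6 yields
$$\delta(2s)\ge\Phi(s)-b(s),\qquad b(s):=\tfrac16(1-e^{-s})(3-2e^{-s}-e^{-4s}).\tag{2.10}$$
Suppose the first zero of $\delta$ is at $2s\le1$. By (2.6), $e^t\Phi(t)$ is nonincreasing on $[0,2s]$. Hence $\Phi(s)\ge e^s/15$ by (2.8). On the other hand, $e^{-s}b(s)$ is increasing on $[0,\frac12]$, and
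$$e^{-1/2}b(\tfrac12)<0.0658<\tfrac1{15}.$$
So (2.10) gives $\delta(2s)>0$, a contradiction.

Consequently (2.9) and (2.10) hold for all $s\le1$, and $\Psi(t):=e^t\Phi(t)$ is nonincreasing on $[0,1]$.

*Step 4: $Y:=\Phi(1)>0.096$.*

Suppose $Y\in[\frac1{15},0.096]$. We have $b(\frac12)<0.109$. With $\xi=e^{-s}$,
$$6b'(s)=(5\xi-4\xi^2)+\xi^4(4-5\xi)\le\tfrac{25}{16}+0.135,$$
so $b'<0.283$. For $0\le r\le\frac12$, monotonicity of $\Psi$ gives
$$\Phi\big(\tfrac{1+r}2\big)\ge e^{(1-r)/2}Y\ge1.64\,(1-\tfrac r2)\,Y .$$
Together with (2.10), these bounds control $\delta_-(1+r)$. On $[1,\frac32]$ we also have $\sqrt{8\Phi}\le\sqrt{8Y}<0.88$. Integrating (2.7) therefore gives
$$\Phi(\tfrac32)\le e^{-1/2}Y+0.88\int_0^{1/2}\big(0.109-1.64Y+(0.142+0.82Y)r\big)_+\,dr .$$
The right side is convex in $Y$. It is below $0.063$ at $Y=\frac1{15}$ and below $0.066$ at $Y=0.096$. Hence $\Phi(\frac32)<\frac1{15}$, contradicting (2.8).

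*Step 5: propagation backwards in time.*

By Step 4, $\Psi(1)>0.26$. Put
$$\rho(s)=e^sb(s)=\tfrac16\big(3e^s-5+2e^{-s}-e^{-3s}+e^{-4s}\big).$$
This function is increasing, $\rho(\frac14)<0.051$, and its mean over $[\frac14,\frac12]$ is below $0.11$. By (2.6) and (2.10),
$$-\Psi'(t)\ge3\big(\Psi(t/2)-\rho(t/2)\big)_+^2,\qquad0\le t\le1 .$$

Integrate over $[\frac12,1]$, using $\Psi(t/2)\ge\Psi(\frac12)$ and Jensen's inequality. The positive number $X=\Psi(\frac12)-0.11$ then satisfies $X\ge0.15+\frac32X^2$. Thus $X\ge(1-\sqrt{0.1})/3$, and $\Psi(\frac12)>0.337$.

Next integrate over $[\frac14,\frac12]$. The positive number $X'=\Psi(\frac14)-0.051$ satisfies $X'\ge0.286+\frac34X'^2$. Thus $X'\ge\frac23(1-\sqrt{0.142})$, and $\Psi(\frac14)>0.466$.

But (2.9) gives
$$\Psi(\tfrac14)\le e^{1/4}\Big(\frac16+\frac1{2e}\Big)<0.451 .$$
This contradiction completes the proof. ∎

### 2.4 Frequent Observations

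When the circulation rate is large and all retention probabilities are at least $1/3$, every state with comparably large circulation belongs to an almost closed set of three states. Any leakage from that set lowers its total retention probability.

**Lemma 2.8.** The following holds for all sufficiently large $\nu$. Let $Q$ be irreducible with circulation rate $\nu$ and $g(Q)\ge1/3$, and let $\nu_i\ge\nu/12$. Then $i$ belongs to a set $T$ of three states with these properties, where the terms $o(1)$ tend to zero as $\nu\to\infty$, uniformly in $h$, $Q$ and $i$.

(a) $P_{xy}=\frac13+o(1)$ and $m_x/m_y=1+o(1)$ for all $x,y\in T$.

(b) The leakage $\eta_T:=\sum_{x\in T,\,z\notin T}q_{xz}$ is $o(1)$.

(c) The eigenvalues of the block $Q_{TT}$ can be listed as $\mu_0,\mu_1,\mu_2$, with $\mu_0$ real and $\operatorname{Re}\mu_1,\operatorname{Re}\mu_2\le-\nu_i/3$, and
$$\sum_{x\in T}P_{xx}\le1-\frac{\eta_T}{10}+e^{\mu_1}+e^{\mu_2}.\tag{2.11}$$

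*Proof of Theorem 2.3.* By continuity of $\gamma$, of $g$ and of the spectrum, it suffices to treat irreducible $Q$, at the cost of increasing $\theta_0$ by one. By Lemma 2.4 we may assume $h>3$.

Suppose that $Qf=\lambda f$ with $f\ne0$ and $\operatorname{Im}\lambda\ge\theta$, and that $g(Q)>\gamma(\theta)$. Then $\nu\ge\theta$. Throughout, $\theta$ exceeds a sufficiently large absolute constant.

*Step 1: $\nu\le6\theta$.* The interval $[\theta,\theta+2\pi]$ contains a multiple of $2\pi$. Applying (2.11) to a state with $\nu_i=\nu$ therefore gives
$$2e^{-\sqrt3(\theta+2\pi)}\le3\gamma(\theta)-1<2e^{-\nu/3}.$$
Hence $\nu<3\sqrt3(\theta+2\pi)\le6\theta$.

*Step 2: a partition of the states.* Lemma 2.8 now applies to every state with $\nu_i\ge\theta/2$. Two of the resulting triples are equal or disjoint, since (a) gives $T=\{y:P_{xy}>1/6\}$ for each $x\in T$. The distinct triples, together with the set $B_0$ of remaining states, partition the state space into blocks.

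Let $O\ge0$ consist of the entries of $Q$ between different blocks. Put $r_T=2\eta_T$ for a triple and $r_{B_0}=36\sqrt{8\nu}$. Irreducibility and $h>3$ give $r_T>0$. We claim that for every block $B$ and every $x\in B$,
$$\sum_yO_{xy}\le r_B,\qquad\frac1{m_x}\sum_ym_yO_{yx}\le r_B.\tag{2.12}$$
For a triple this follows from (a), because the stationary flow into $T$ equals the flow out of $T$. For $x\in B_0$ and $y\notin B_0$ we have $P_{xx}-P_{yx}\ge1/6$. Lemma A.1, applied to $\mathbf 1_x$, then gives
$$\sum_{y\notin B_0}\phi_{xy}\le36\sqrt{8\nu}\,m_x,$$
which proves the claim.

*Step 3: locating $\lambda$.* By Cauchy–Schwarz and (2.12),
$$\sum_B\frac{\|(Of)_B\|^2}{r_B}\le\sum_{x,y}m_xO_{xy}|f_y|^2\le\sum_Br_B\|f_B\|^2 .$$
Since $(Of)_B=(\lambda-Q_{BB})f_B$, some block has $f_B\ne0$ and
$$\|(\lambda-Q_{BB})f_B\|\le r_B\|f_B\|.\tag{2.13}$$
This block is not $B_0$. There $\nu_x<\theta/2$, so by (2.3) the left side would be at least $\frac\theta2\|f_B\|$, whereas $r_{B_0}=O(\sqrt\theta)$. Thus the block is a triple $T$.

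Put $M=Q_{TT}$. By (2.3), $\|M-M^*\|\le2\nu\le12\theta$. In an orthonormal basis that makes $M$ upper triangular, the entries above the diagonal therefore have modulus at most $12\theta$.

Let $d$ be the distance from $\lambda$ to the spectrum of $M$. At least two eigenvalues of $M$ have nonpositive imaginary part, and these lie at distance at least $\theta$ from $\lambda$. Hence a product of $k$ of the three distances is at least $d\theta^{k-1}$. If $d>0$, inverting the triangular matrix gives $\|(\lambda-M)^{-1}\|\le K/d$ with an absolute constant $K$. By (2.13),
$$d\le2K\eta_T .$$

*Step 4: leakage costs more than it gains.* Since $\eta_T=o(1)$, the eigenvalues $\mu_1,\mu_2$ form a conjugate pair with $|\operatorname{Im}\mu_1|\ge\theta-2K\eta_T\ge\theta-1$. The function $3\gamma$ is Lipschitz on $[\theta-1,\infty)$ with constant $4e^{-\sqrt3(\theta-1)}$. Lemma 2.4 and (2.11) now give
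$$3g(Q)\le3\gamma(\theta-2K\eta_T)-\frac{\eta_T}{10}\le3\gamma(\theta)-\Big(\frac1{10}-8Ke^{-\sqrt3(\theta-1)}\Big)\eta_T\le3\gamma(\theta).$$
This contradicts $g(Q)>\gamma(\theta)$. Equality holds for $G_{t,1}$ when $t$ attains the maximum defining $\gamma(\theta)$. ∎

## 3 Competing Criteria

### 3.1 Diagonal and Determinant Conditions

The closest earlier result is Cuthbert's theorem [Cut72], which Theorem 2.2 strengthens. A second criterion of Cuthbert [Cut73] (see [BaS23, Fact 2.15]) gives uniqueness when
$$\det(P)\min_xP_{xx}>e^{-\pi}\prod_xP_{xx}.$$
This is useful for coarse rating scales, but no diagonal bound below one implies it in all dimensions. It fails for a direct sum of sufficiently many copies of any nontrivial symmetric two-state chain.

Without a hypothesis of this kind, an embeddable matrix need not have its principal logarithm as a generator, even on open sets of $4\times4$ matrices [CFR20]. Deciding embeddability, formulated as a weak membership problem, is NP-hard in general [CEW12].

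### 3.2 Bounds on the Exit Rates

Recent work on Kendall's Markov group conjecture gives the dimension-free estimate $\|Q\|\le\|e^{-Q}\|-1$ in the maximum row sum norm [Gre26]. If $g(Q)>1/2$, then $\|e^{-Q}\|\le1/(2g(Q)-1)$, so the rates are bounded in terms of $g(Q)$. The two-state example in the introduction shows that no such bound follows from $g(Q)>2/5$. Our proofs bound $\nu$ and allow $S$ to be arbitrary.

### 3.3 Origins of the Methods

Three-state cycles with a common exponential are classical [Spe67]; see also [Dav10, BaS23]. We claim no novelty for the family (2.1). What Theorem 2.3 adds is that, at high frequency, no chain of any size does better.

Combining conservation of mass with energy dissipation is Nash's method, developed for finite chains in [DS96]. Step 3 in the proof of Theorem 2.3 uses a weighted form of the block Gershgorin argument [FV62] and a triangular resolvent estimate in the style of [Hen62].

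## 4 Consequences for Credit Risk

### 4.1 Short-Horizon Default Probabilities

The lower bound persists when default is reachable and all rates between non-default ratings are positive. In particular, the adjacent mixing assumption of [SdR17] does not remove it.

**Proposition 4.1.** Let $h\ge4$, $n\ge1$ and $g<\gamma(n\pi)$. There are generators $Q,Q'$ with absorbing state $h$ such that:

1. $e^{Q/n}=e^{Q'/n}$ and $g(Q)>g$;
2. all off-diagonal entries in the first $h-1$ rows of both generators are positive, except that $q_{1h}=0$;
3. $(e^{tQ'})_{1h}/(e^{tQ})_{1h}\to\infty$ as $t\downarrow0$.

*Proof.* Choose $\theta>n\pi$ with $g(G_{\theta,1})>g$. Put $N=h-1$, let $J$ be the $N\times N$ matrix of ones, and let $d=(0,1,\dots,1)^{\mathsf T}$. For small $\varepsilon>0$ and $\eta\ge0$ set
$$M=(G_{\theta,1}\oplus0)+\varepsilon(J-NI)-\eta\operatorname{diag}(d).$$
At $\eta=0$, the number $\lambda=-\sqrt3\theta-N\varepsilon+\mathrm i\theta$ is a simple eigenvalue. Its spectral projector $\Pi$ is a Fourier projector on the first three states. Both $\lambda$ and $\Pi$ extend continuously to small $\eta$. Define the real matrix
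$$M'=M-2\pi\mathrm in(\Pi-\overline\Pi).$$
Then $e^{M'/n}=e^{M/n}$. At $\eta=0$, passing from $M$ to $M'$ replaces $G_{\theta,1}$ by $G_{\theta,\,1-2\pi n/\theta}$. The off-diagonal entries of $M'$ are then at least $\varepsilon$, and they remain positive for small $\eta$.

It remains to check the default intensities. From $M\mathbf 1=-\eta d$ we get $\Pi\mathbf 1=-\eta\Pi d/\lambda$. With $\lambda'=\lambda-2\pi\mathrm in$, it follows that $-M'\mathbf 1=\eta d'$, where
$$d'=d+2\operatorname{Re}\big((\lambda'/\lambda-1)\Pi d\big).$$
Take $\eta=0$ in this formula. For $x>3$ we have $d'_x=1$. For $x\le3$ we have $d_x=\frac23+2\operatorname{Re}(\Pi d)_x$ and $|(\Pi d)_x|=\frac13$. Since $\theta>n\pi$,
$$d'_x\ge\tfrac23\big(1-|\lambda'/\lambda|\big)>0 .$$
Hence $d'>0$ for small $\eta>0$.

Complete $M$ and $M'$ with the default columns $\eta d$ and $\eta d'$ and a zero last row. Choosing first $\varepsilon$ and then $\eta$ small gives the first two claims. The third follows because $(e^{tQ})_{1h}=O(t^2)$, whereas $(e^{tQ'})_{1h}\sim\eta d'_1t$. ∎

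The two models give the same law to the observed ratings. No amount of data on the observation grid can distinguish their default probabilities.

### 4.2 Estimation Above the Threshold

**Corollary 4.2.** Let $P$ be stochastic with all diagonal entries above $2/5$. Then $P$ has a generator if and only if $\operatorname{Log}P$ exists and is a generator. In that case the generator $Q$ is unique, and the following hold.

1. There is a constant $K_Q$ such that $\|\widetilde Q-Q\|\le K_Q\|e^{\widetilde Q}-P\|$ for every generator $\widetilde Q$ with $e^{\widetilde Q}$ sufficiently close to $P$.
2. Consider independent one-year transitions, with a positive share $w_x$ starting in each non-absorbing state $x$. The Fisher information for the positive rates of $Q$ is positive definite.

*Proof.* The characterisation and uniqueness follow from Theorem 2.2. The same theorem gives $\widetilde Q=\operatorname{Log}e^{\widetilde Q}$ when $e^{\widetilde Q}$ is near $P$. Since $\operatorname{Log}$ is smooth near $P$, claim 1 follows.

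The identity $\operatorname{Log}\circ\exp=\mathrm{id}$ holds near $Q$, so a nonzero perturbation of the positive rates produces a nonzero derivative $\dot P$. This derivative vanishes in absorbing rows and wherever $P_{xy}=0$, because the set of positive rates is unchanged. Therefore
$$\sum_xw_x\sum_{y:P_{xy}>0}\frac{\dot P_{xy}^2}{P_{xy}}>0 .$$
This is claim 2. ∎

For example, the corollary applies to every fitted generator that reproduces the diagonal of the TPM in [SdR17, Section 4.2] to within $0.05$. It concerns identifiability. It does not assert that the likelihood of a non-embeddable sample has a unique maximiser.

## 5 Conclusions and Open Questions

The diagonal condition quoted in [SdR17] can be weakened in every dimension, but only to a limited extent:
$$0.33337\ldots=\gamma(\pi)\le g_1\le\tfrac25 .$$
For all sufficiently high observation frequencies, the threshold is exactly $\gamma(n\pi)$.

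We have not determined $g_1$, and we give no numerical value for $\theta_0$. We conjecture that Theorem 2.3 holds with $\theta_0=\pi$. This would make (1.1) valid for every $n$.

## Appendix A Proofs

### A.1 Proof of Lemma 2.4

Write $\mu=-a+\mathrm it$. By the Perron–Frobenius theorem, the remaining real eigenvalue satisfies $-a\le\mu_0\le0$. Nonnegativity of the off-diagonal entries gives
$$\mu_0^2+2a^2-2t^2=\operatorname{tr}M^2\ge\sum_xM_{xx}^2\ge\tfrac13(\operatorname{tr}M)^2=\tfrac13(\mu_0-2a)^2 .$$
This rearranges to $(a+\mu_0)^2\ge3t^2$. Hence $a\ge a+\mu_0\ge\sqrt3|t|$. Finally,
$$\operatorname{tr}e^M\le1+2e^{-a}\cos t\le1+2e^{-\sqrt3|t|}(\cos t)_+\le3\gamma(|t|).\qquad∎$$

### A.2 Proof of Lemma 2.6

In this proof let $\chi=\mathbf 1_x/\sqrt{m_x}$, $u_s=e^{sA}\chi$ and $v_s=e^{sA^*}\chi$. Then $p_{xx}(2s)=\langle u_s,v_s\rangle$, so
$$E_x(s)-p_{xx}(2s)=\tfrac12\|u_s-v_s\|^2\ge0 .$$

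Put $L=S/\nu-I$, so that $A=L+U$ and $A^*=L+U^*$. Duhamel's formula gives $u_s=e^{sL}\chi+k$ and $v_s=e^{sL}\chi+\tilde k$, where
$$k=\int_0^se^{(s-r)L}Uu_r\,dr,\qquad\tilde k=\int_0^se^{(s-r)L}U^*v_r\,dr .$$
The common term $e^{sL}\chi$ cancels in the difference. Both $k$ and $\tilde k$ are nonnegative, so
$$\|u_s-v_s\|^2\le\|k\|^2+\|\tilde k\|^2 .$$
Since $\|e^{tL}\|\le e^{-t}$ and $\|U\|\le1$, Cauchy–Schwarz gives
$$\|k\|^2\le(1-e^{-s})\int_0^se^{-(s-r)}\|u_r\|^2\,dr .$$
The same bound holds for $\tilde k$ with $v_r$ in place of $u_r$. Averaging the two completes the proof. ∎

### A.3 Proof of Lemma 2.7

For $x\ne i$ put $\omega_x=(m_xc_{xi}+c_{ix})/\nu$. By (2.2), each of the two terms in the numerator is at most $m_x\nu$, and at least one of them vanishes. Since $\nu_i=\nu$ and $m_i=1$,
$$\sum_{x\ne i}\omega_x=2,\qquad\omega_x\le m_x,\qquad\nu\omega_x\le\phi_{ix}.$$

Let $f$ be either $u_t$ or $v_t$, and put $p=p_{ii}(t)$. Then $f\ge0$, $\sum_xm_xf_x=1$ and $f_i=p$. In particular,
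$$\sum_{x\ne i}\omega_xf_x\le1-p.\tag{A.1}$$
Let $\ell$ and $V$ be the averages, over the two choices of $f$, of
$$\sum_{x\ne i}\omega_x(f_x-p)^2\qquad\text{and}\qquad\sum_{x\ne i}\omega_x\big(f_x-\tfrac13\big)^2,$$
respectively. By (2.4), $-\Phi'\ge\ell$.

Inequality (A.1) gives $\sum\omega_x(p-f_x)\ge3\delta$. If $\delta\ge0$, Cauchy–Schwarz yields $\ell\ge\frac92\delta^2$.

Now assume (2.5). In the identity
$$\|f\|^2-\tfrac23=\sum_xm_x\Big(\big(f_x-\tfrac13\big)^2-\tfrac19\Big),$$
all terms with $x\ne i$ are nonpositive. Replacing their weights $m_x$ by $\omega_x$, or by $0$, and averaging gives
$$\Phi\le\delta^2+V,\qquad\Phi\le\delta^2+\tfrac29.\tag{A.2}$$

By (A.1), $\sum\omega_x(f_x-\frac13)\le-\delta$. If $\delta\ge0$, expanding the square in $\ell$ therefore gives $\ell\ge V+4\delta^2$. Together with (A.2), this proves (2.6).

It remains to prove (2.7). It follows from (2.6) if $\delta\ge0$, and it is trivial if $\delta<0$ and $\Phi\le8\delta^2$. In the remaining case, the triangle inequality and (A.2) give
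$$\sqrt\ell\ge\sqrt V-\sqrt2|\delta|\ge\sqrt{\Phi-\delta^2}-\sqrt2|\delta|\ge0 .$$
Squaring yields $\ell\ge\Phi-\sqrt{8\Phi}\,|\delta|$. ∎

### A.4 Proof of Lemma 2.8

We return to the original time scale. We first need a smoothing estimate that does not depend on $S$.

**Lemma A.1.** If $Q$ is irreducible and $\nu\ge1/2$, then for every real $f$ both $\mathcal D(Pf)$ and $\mathcal D(P^*f)$ are at most $\sqrt{8\nu}\,\|f\|^2$.

*Proof.* Let $\|f\|=1$ and $f_t=P(t)f$. Put $N(t)=\|Qf_t\|$ and $H(t)=-\langle Sf_t,f_t\rangle\ge0$. The function $N$ is nonincreasing, because $Qf_t=P(t)Qf$. Since $S$ is self-adjoint,
$$H'=-2N^2+2\langle Cf_t,Qf_t\rangle\le-N^2+\|Cf_t\|^2 .$$
Since $U$ is a contraction, $\|Cf_t\|^2\le-2\nu\langle Cf_t,f_t\rangle$. Hence $H+\|Cf_t\|^2\le\nu\mathcal D(f_t)$. Multiplying the displayed inequality by $t$, integrating by parts and using (2.4), we obtain
$$\tfrac12N(1)^2\le\int_0^1tN^2\,dt\le\int_0^1\big(H+\|Cf_t\|^2\big)\,dt\le\nu .$$
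Thus $\mathcal D(f_1)\le2N(1)\le\sqrt{8\nu}$. The same argument applies to $Q^*$, which has the same circulation rate. ∎

We now prove Lemma 2.8, normalising $m_i=1$. Lemma A.1 with $f=\mathbf 1_y$ gives, for every state $y$,
$$\sum_{\{x,z\}}\phi_{xz}(P_{xy}-P_{zy})^2\le\sqrt{8\nu}\,m_y.\tag{A.3}$$
The same holds with $P^*$ in place of $P$.

*Proof of (a).* Call $x\ne i$ *tight* if $\phi_{ix}\ge\nu^{3/4}m_x$. For tight $x$, (A.3) with $y=x$ gives
$$P_{ix}=P_{xx}+o(1)\ge\tfrac13-o(1).$$
Since $P_{ii}\ge\frac13$ and row $i$ sums to one, there are at most two tight states.

The other states carry little flow. Those with $P_{xi}\ge\frac16$ have total mass at most $6$, because $\sum_xm_xP_{xi}=1$. They contribute at most $6\nu^{3/4}$ to $\sum_x\phi_{ix}$. Those with $P_{xi}<\frac16$ contribute at most $36\sqrt{8\nu}$, by (A.3) with $y=i$. The total contribution of non-tight states is therefore $o(\nu)$.

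By (2.2), the sums $\sum_{x\ne i}m_xc_{xi}$ and $\sum_{x\ne i}c_{ix}$ both equal $\nu_i\ge\nu/12$. They have disjoint supports, and their terms are at most $\phi_{ix}$. Each support thus contains exactly one tight state. Calling these $j$ and $k$, we have
$$\phi_{ij},\ \phi_{ik}\ge(1-o(1))\nu_i.\tag{A.4}$$

Put $T=\{i,j,k\}$. The row sum forces $P_{iy}=\frac13+o(1)$ for $y\in T$. By (A.4) and (A.3) for $P^*$ with $y=i$, we get $P^*_{ji}=\frac13+o(1)$. Since $m_jP^*_{ji}=P_{ij}$, it follows that $m_j=1+o(1)$. Likewise $m_k=1+o(1)$. Finally, (A.3) and (A.4) for $y\in T$ show that $P_{jy}$ and $P_{ky}$ both equal $P_{iy}+o(1)$.

*Proof of (b).* Put $F_t=P(t)\mathbf 1_T$. Then $0\le F_t\le1$ and $\sum_xm_xF_t(x)=m(T)$. By (a), $F_1=1-o(1)$ on $T$. Hence, uniformly for $t\in[0,1]$,
$$\sum_xm_xF_t(x)\big(1-F_t(x)\big)=\int_0^t\mathcal D(F_s)\,ds\le m(T)-\|F_1\|^2=o(1).\tag{A.5}$$
For $x\in T$, the function $t\mapsto F_t(x)$ is continuous and starts at $1$. So (A.5) forces $F_t(x)=1-o(1)$ throughout $[0,1]$.

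For $z\notin T$ and $t\in[0,1]$,
$$\tfrac23\ge1-P_{zz}\ge F_1(z)\ge\sum_{x\in T}P_{zx}(t)F_{1-t}(x)\ge(1-o(1))F_t(z).\tag{A.6}$$
Thus $F_t$ drops by at least $\frac13-o(1)$ across every edge leaving $T$. This gives $\mathcal D(F_t)\ge(\frac19-o(1))\eta_T$, and (A.5) yields $\eta_T=o(1)$.

*Proof of (c).* Put $\kappa(s)=\max_{x,y\in T}P_{xy}(s)$. For $y\in T$, invariance of $m$ gives
$$\min_{x\in T}P_{xy}(s)\le\frac{m_y}{m(T)}=\tfrac13+o(1).$$
By (2.4) and (A.4), $\int_0^1(P_{xy}(s)-P_{iy}(s))^2\,ds=O(1/\nu)$ for $x,y\in T$. Hence
$$\int_0^1\kappa(s)\,ds\le\tfrac13+o(1).\tag{A.7}$$

Let $M=Q_{TT}$. The matrix $e^{sM}$ describes the chain killed on leaving $T$, so its entries are at most $\kappa(s)$. Decomposing at the first exit from $T$ gives
$$\sum_{x\in T}P_{xx}=\operatorname{tr}e^M+\int_0^1\sum_{x,y\in T,\ z\notin T}(e^{sM})_{xy}\,q_{yz}\,P_{zx}(1-s)\,ds .$$
By (A.6) and (A.7),
$$\sum_{x\in T}P_{xx}\le\operatorname{tr}e^M+\big(\tfrac29+o(1)\big)\eta_T.\tag{A.8}$$

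Let $\mu_0$ be the Perron eigenvalue of $M$, and let $l$ be a corresponding left eigenvector that is a probability vector. Then
$$\mu_0=-\sum_{y\in T}l_y\sum_{z\notin T}q_{yz}\in[-\eta_T,0].$$
For $s\le1$ we have $e^{-\eta_T}l_y\le(le^{sM})_y\le\kappa(s)$. By (b) and (A.7), $l_y\le\frac13+o(1)$ for each $y$. The three coordinates sum to one, so $l_y=\frac13+o(1)$. Consequently
$$e^{\mu_0}=1-\big(\tfrac13+o(1)\big)\eta_T .$$
Inserting this in (A.8) proves (2.11), since $\frac13-\frac29>\frac1{10}$.

The eigenvalues $\mu_1,\mu_2$ are those of $M$ on the invariant plane $\{f:\sum_yl_yf_y=0\}$. Let $f$ be an eigenvector in this plane with eigenvalue $\mu$, extended by zero outside $T$. Its arithmetic mean over $T$ is $o(\|f\|)$. The Laplacian of the path $j,i,k$ has eigenvalues $0,1,3$. Hence (A.4) gives
$$-2\operatorname{Re}\mu\,\|f\|^2=\mathcal D(f)\ge(1-o(1))\nu_i\big(|f_i-f_j|^2+|f_i-f_k|^2\big)\ge(1-o(1))\nu_i\|f\|^2 .$$
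Therefore $\operatorname{Re}\mu\le-\nu_i/3$ for large $\nu$. ∎

## References

[BaS23] M. Baake and J. Sumner, *Embedding of Markov matrices for $d\leqslant4$*, arXiv:2311.02596.

[BS05] M. Bladt and M. Sørensen, *Statistical inference for discretely observed Markov jump processes*, J. R. Stat. Soc. B 67 (2005), 395–410.

[CEW12] T. S. Cubitt, J. Eisert and M. M. Wolf, *The complexity of relating quantum channels to master equations*, Comm. Math. Phys. 310 (2012); arXiv:0908.2128.

[CFR20] M. Casanellas, J. Fernández-Sánchez and J. Roca-Lacostena, *An open set of $4\times4$ embeddable matrices whose principal logarithm is not a Markov generator*, arXiv:2005.00821.

[Cut72] J. R. Cuthbert, *On uniqueness of the logarithm for Markov semi-groups*, J. London Math. Soc. (2) 4 (1972), 623–630.

[Cut73] J. R. Cuthbert, *The logarithm function for finite-state Markov semi-groups*, J. London Math. Soc. (2) 6 (1973), 524–532.

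[Dav10] E. B. Davies, *Embeddable Markov matrices*, Electron. J. Probab. 15 (2010), 1474–1486.

[DS96] P. Diaconis and L. Saloff-Coste, *Nash inequalities for finite Markov chains*, J. Theoret. Probab. 9 (1996).

[FV62] D. G. Feingold and R. S. Varga, *Block diagonally dominant matrices and generalizations of the Gerschgorin circle theorem*, Pacific J. Math. 12 (1962).

[Gre26] A. Gregosiewicz, *The Markov group conjecture and the Huijsmans–de Pagter problem*, arXiv:2612.21502.

[Hen62] P. Henrici, *Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices*, Numer. Math. 4 (1962).

[Hig08] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[JQQ04] D.-Q. Jiang, M. Qian and M.-P. Qian, *Mathematical Theory of Nonequilibrium Steady States*, Lecture Notes in Math. 1833, Springer, 2004.

[KW13] A. Kremer and R. Weißbach, *Consistent estimation for discretely observed Markov jump processes with an absorbing state*, Statist. Papers 54 (2013), 993–1007.

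[KW14] A. Kremer and R. Weißbach, *Asymptotic normality for discretely observed Markov jump processes with an absorbing state*, Statist. Probab. Lett. 90 (2014), 136–139.

[Run62] J. Th. Runnenberg, *On Elfving's problem of imbedding a time-discrete Markov chain in a time-continuous one for finitely many states*, Proc. Kon. Nederl. Akad. Wetensch. A 65 (1962).

[SdR17] G. Smith and G. dos Reis, *Robust and consistent estimation of generators in credit risk*, Quantitative Finance, doi:10.1080/14697688.2017.1383627; arXiv:1702.08867.

[Spe67] J. M. O. Speakman, *Two Markov chains with a common skeleton*, Z. Wahrsch. Verw. Gebiete 7 (1967), 224.
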